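# Fixed Constraint Reduction for Semidefinite Optimization Problems: How Many Blocks Does the Central Path Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Constraint-reduced interior point methods select a new set of blocks at every iteration. We ask how many blocks are needed if one weighted set is chosen once, the other blocks are deleted, and the central path is to stay in place. Consider a strictly feasible block diagonal semidefinite program with $m$ dual variables and total matrix size $n$. We show that $O(m^{3/4}\delta^{-1/2}\sqrt n\ln(1/\epsilon))$ blocks keep the path within distance $\delta\le1/2$, in the local norm, while the barrier parameter is reduced by a factor $\epsilon\le 1/e$. Capped at $n$, this bound is optimal up to a constant factor, already for linear programs, when $\delta\ge m^{-1/2}$, $n\ge4m$, and $m$ and $1/\epsilon$ exceed absolute constants. Under the same conditions on $m$, $n$ and $\epsilon$, matching only the Schur complement matrix within a factor of two takes $\Theta(\min\{n,\sqrt{mn}\ln(1/\epsilon)\})$ blocks in the worst case. Our constructions take the central path as input.

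**Keywords:** semidefinite programming, linear programming, interior point methods, constraint reduction, central path, spectral sparsification, lower bounds.

**AMS Classification:** 90C22, 90C51, 90C05

## 1 Introduction

This paper determines how many constraint blocks of a semidefinite program (SDP) must be kept, with fixed weights, for the reduced problem to have nearly the same central path as the original. Let $m$ be the number of dual variables, $n$ the total matrix size, and $\delta$ the tolerance in the local norm. If the barrier parameter runs from $\tau_0$ to $\epsilon\tau_0$, the worst-case answer is

$$\Theta\left(\min\left\{n,\ m^{3/4}\,\delta^{-1/2}\sqrt n\,\ln(1/\epsilon)\right\}\right),\tag{1}$$

provided that $m^{-1/2}\le\delta\le1/2$, $\epsilon\le e^{-10}$, $n\ge4m$, and $m$ exceeds an absolute constant. The upper bound holds for strictly feasible problems with blocks of any sizes. The lower bound is attained by linear programs (LPs).

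Constraint reduction for LP was developed by Dantzig and Ye [3], Tone [21], and Tits, Absil, and Woessner [20], among others. Our question comes from Park and O'Leary [14], who extended it to block diagonal SDP. Their algorithm drops blocks from the Schur complement matrix, and owes its polynomial complexity to keeping the iterates in the neighborhoods used for the unreduced problem. Park [13] later obtained superlinear convergence. The algorithm of [14] selects blocks twice per iteration, and the dropped blocks still enter the right-hand side. This leaves open how many of the blocks the path depends on at all.

Spectral sparsification settles the question at a single point. Batson, Spielman, and Srivastava [2], and de Carli Silva, Harvey, and Sato [4], showed that $O(m)$ reweighted terms approximate a sum of positive semidefinite $m\times m$ matrices within a constant factor. Reis and Rothvoss [16] gave a proof by partial coloring. Jambulapati, Reis, and Tian [7] and Lau, Wang, and Zhou [9] added linear side constraints, which can preserve a gradient. Applied jointly to all points of a short-step run, these results give $O(m\sqrt n\ln(1/\epsilon))$ blocks for constant $\delta$. We know of no better earlier bound, and of no earlier lower bound that grows with $n$.

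Sparsifiers have also been maintained along a run. Lee and Sidford [10] did so for LP, using an observation that goes back to Karmarkar [8]: only $O(k^2)$ slacks change much in $k$ short steps. Liu et al. [11] treated blocks of bounded size. Up to logarithmic factors, the argument of [10] approximates the LP Schur complement matrix with $\sqrt{mn}\ln(1/\epsilon)$ distinct constraints and changing weights. We obtain this bound with fixed weights, arbitrary blocks, and no extra logarithms, and we show that it is tight for $m$, $n$ and $\epsilon$ as in (1). Thus the exponent of $m$ is $1/2$ for the matrix and $3/4$ for the path.

Our upper bound combines Karmarkar's observation with the coloring scheme of [16, 7]. The additional step is to match the gradient exactly at widely spaced points and to bound its drift between them. Our lower bound uses tangents to a conic, as in Powell [15], and repeated constraints that steer the path, as in Deza, Nematollahi, and Terlaky [5]. We make the path record a large array of signs, and then count as in lower bounds for graph sketches [1].

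These results concern the size of a reduced problem. Since the weights are computed from the path, they do not speed up a first solve. We have not optimized the constants.

Section 2 defines fixed reductions and gives the construction. Sections 3 and 4 prove the upper and lower bounds, and Section 5 lists open questions. The longer proofs are in the Appendix.

## 2 Fixed Constraint Reduction for SDP

We consider the pair

$$\text{Primal SDP:}\quad\min_X\ C\bullet X\quad\text{s.t.}\quad A_i\bullet X=b_i\ \ (i=1,\dots,m),\quad X\succeq0,\tag{2}$$

$$\text{Dual SDP:}\quad\max_y\ b^Ty\quad\text{s.t.}\quad Z_j(y):=C_j-\sum_{i=1}^my_iA_{ij}\succeq0\ \ (j=1,\dots,p).\tag{3}$$

Here $A_{ij}$ and $C_j$ are the symmetric $n_j\times n_j$ diagonal blocks of $A_i$ and $C$, and $n=\sum_jn_j$. An LP has $n_j=1$ for all $j$, and repeated constraints are counted in $n$. Table 1 collects our notation.

| Symbol | Meaning |
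|---|---|
| $F_j(y)=-\ln\det Z_j(y)$, $\ H_j=\nabla^2F_j$ | barrier of block $j$ and its Hessian |
| $F=\sum_jF_j$, $\ H=\sum_jH_j$ | full barrier and Hessian |
| $F_w=\sum_jw_jF_j$, $\ H_w=\sum_jw_jH_j$ | weighted barrier and Hessian |
| $\lVert v\rVert_y=(v^TH(y)v)^{1/2}$, $\ \lVert\cdot\rVert_y^*$ | local norm and its dual |
| $\lVert\cdot\rVert$, $\ \lVert\cdot\rVert_F$ | Euclidean or spectral norm, Frobenius norm |
| $\mathbf 1$ | vector of ones |
| $K=\ln(1/\epsilon)$, $\ L=\sqrt n\,K$ | logarithmic range and bound on path length |

Table 1: Notation.

**Assumption 2.1.** *Problems (2) and (3) are strictly feasible, the $A_i$ are linearly independent, and $b\ne0$.*

### 2.1 The Central Path

We recall some standard facts [12]. With $V_j=\sum_iv_iA_{ij}$,

$$v^TH_j(y)v=\operatorname{tr}\left(Z_j^{-1}V_jZ_j^{-1}V_j\right)=\|Z_j^{-1/2}V_jZ_j^{-1/2}\|_F^2.\tag{4}$$

Hence $y+v$ is strictly feasible when $\|v\|_y<1$, and

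$$0\prec Z_j(y')\preceq\alpha Z_j(y)\quad\Longrightarrow\quad H_j(y')\succeq\alpha^{-2}H_j(y).\tag{5}$$

The central point $y(\tau)$ minimizes $F(y)-b^Ty/\tau$. It satisfies

$$\nabla F(y(\tau))=b/\tau,\qquad\|b\|_{y(\tau)}^*\le\tau\sqrt n.\tag{6}$$

At this point $X=\tau Z^{-1}$, so the contribution of block $j$ to the Schur complement matrix of [14] is $M_j=\tau H_j$. Differentiating (6) gives $\|y'(\tau)\|_{y(\tau)}\le\sqrt n/\tau$. The arc $\epsilon\tau_0\le\tau\le\tau_0$ therefore has length at most $L$ in the local norm.

### 2.2 Reductions and Retained Blocks

A vector $w\in\mathbb R^p_+$ *retains* block $j$ if $w_j>0$. The domain of $F_w$ is the set on which the retained blocks are positive definite.

**Definition 2.1.** *A vector $w\in\mathbb R_+^p$ is a $\delta$-reduction on $[\epsilon\tau_0,\tau_0]$ if, for every $\tau$ in this interval, $F_w(y)-b^Ty/\tau$ has a unique minimizer $y_w(\tau)$ and*

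$$\|y_w(\tau)-y(\tau)\|_{y(\tau)}\le\delta.\tag{7}$$

*It is strong if, in addition, $\sum_jw_jn_j=n$ and, for the same $\tau$,*

$$\tfrac12H(y(\tau))\preceq H_w(y(\tau))\preceq2H(y(\tau)).\tag{8}$$

For $\delta<1$, the point $y_w(\tau)$ strictly satisfies even the deleted constraints. The matrices $X_j=\tau w_jZ_j(y_w(\tau))^{-1}$ are primal feasible and vanish on the deleted blocks. For a strong reduction the duality gap of this pair is exactly $n\tau$. We construct strong reductions, while our lower bound applies to all reductions.

Weights cannot be avoided. If we minimize $y$ subject to $n$ copies of $y\ge0$, then keeping $N$ unweighted copies displaces the path by $(n-N)/\sqrt n$.

### 2.3 Algorithm SDP:Fixed

Let $\gamma(s)$ parametrize the arc by its length in the local norm, and choose $0<\ell\le k\le L$. Cut the arc into $E=\lceil L/k\rceil$ *epochs* of equal length. Cut each epoch into $\lceil k/\ell\rceil$ *segments* of equal length. Epochs and segments have lengths at most $k$ and $\ell$, respectively. We have $E\le2L/k$, and the number of segments is $R\le4L/\ell$.

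Let $y_\nu$ be the first point of epoch $\nu$, and measure the motion of block $j$ by

$$\lambda_{j\nu}:=\int_{\text{epoch }\nu}\left(\gamma'^TH_j(\gamma)\gamma'\right)^{1/2}ds.\tag{9}$$

Block $j$ is *slow* if $\lambda_{j\nu}\le1/10$ for every $\nu$, and *fast* otherwise. Define

$$G_\nu:=\sum_{j=1}^pe^{-2\lambda_{j\nu}}H_j(y_\nu)\succ0,\qquad P_j:=\bigoplus_{\nu=1}^EG_\nu^{-1/2}H_j(y_\nu)G_\nu^{-1/2}.\tag{10}$$

The matrices $P_j$ are positive semidefinite of order $D:=mE$. For $z\in\mathbb R^p$ supported on the slow blocks, and a segment $I$ in epoch $\nu$, define the seminorms

$$|z|_0:=\Big\|\sum_jz_jP_j\Big\|,\qquad|z|_I:=\int_I\Big\|G_\nu^{-1/2}\sum_jz_jH_j(\gamma)\gamma'\Big\|\,ds.\tag{11}$$

The absolute constant $C_0$ below comes from Lemma 3.3.

> **Algorithm SDP:Fixed**
>
> 1. Input: the arc $\gamma$; lengths $k$ and $\ell$; a subspace $\mathcal V\subseteq\mathbb R^p$ of codimension at most $\rho$; a target $N_0$.
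> 2. Determine the slow blocks and set $w=\mathbf1$.
> 3. While the number $N$ of retained slow blocks exceeds $N_0$:
>
>    (a) Let $S$ be the set of retained slow blocks with $w_j\operatorname{tr}P_j\le4D/N$.
>
>    (b) Find $\chi\in[-1,1]^S$ with at least $N/8$ entries equal to $-1$ such that the vector $z$, with $z_j=w_j\chi_j$ on $S$ and $z_j=0$ elsewhere, satisfies
>    $$z\in\mathcal V,\qquad|z|_0\le C_0\sqrt{D/N},\qquad|z|_I\le C_0\ell\sqrt{D/N}\ \text{ for all }I.\tag{12}$$
>
>    (c) Replace $w$ by $w+z$.

Three remarks explain the design.

1. Fast blocks keep weight one, so the errors involve only blocks whose Hessians are stable within each epoch.
2. The first seminorm controls the Schur complement matrix. The second controls the change in the gradient error across a segment.
3. The subspace $\mathcal V$ holds the equations that are to be preserved exactly.

## 3 Upper Bounds on the Number of Blocks

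Assumption 2.1 is in force throughout this section.

### 3.1 The Schur Complement Matrix

**Lemma 3.1.** *(Similar to [8, 10].) There are at most $200kL$ fast blocks. For every point $y$ of epoch $\nu$,*

$$e^{-2\lambda_{j\nu}}H_j(y_\nu)\preceq H_j(y)\preceq e^{2\lambda_{j\nu}}H_j(y_\nu).\tag{13}$$

*In particular, $G_\nu\preceq H(y)$.*

*Proof.* By (4), $|\frac d{ds}\ln(v^TZ_j(\gamma)v)|\le(\gamma'^TH_j\gamma')^{1/2}$ for every nonzero $v\in\mathbb R^{n_j}$. Integration and (5) give (13). Since $\sum_j\gamma'^TH_j\gamma'=1$, the Cauchy–Schwarz inequality gives $\sum_j\lambda_{j\nu}^2\le k^2$. So there are at most $100k^2E\le200kL$ fast blocks. □

Call $w\ge0$ *admissible* if $w_j=1$ on the fast blocks and $|w-\mathbf1|_0\le1/8$.

**Lemma 3.2.** *An admissible $w$ satisfies (8) on the whole arc.*

*Proof.* By (11), the matrix $\sum_{j\text{ slow}}(w_j-1)H_j(y_\nu)$ lies between $-G_\nu/8$ and $G_\nu/8$. For $y$ in epoch $\nu$, apply (13) to the slow blocks twice, passing from $y$ to $y_\nu$ and back. This gives

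$$\left(e^{-2/5}-\tfrac18\right)H(y)\preceq H_w(y)\preceq\left(e^{2/5}+\tfrac18e^{1/5}\right)H(y),$$

which implies (8). □

**Lemma 3.3.** *There is an absolute constant $C_0$ such that step 3(b) has a solution whenever $w$ is admissible and $N\ge20(R+\rho)$.*

*Proof.* See Appendix. □

**Lemma 3.4.** *If $N_0\ge\max\{20(R+\rho),(128C_0)^2D\}$, then Algorithm SDP:Fixed returns an admissible $w$ that retains at most $200kL+N_0$ blocks and satisfies*

$$w-\mathbf1\in\mathcal V,\qquad|w-\mathbf1|_I\le16C_0\ell\sqrt{D/N_0}\quad\text{for all }I.\tag{14}$$

*Proof.* Each round multiplies $N$ by at most $7/8$. The sum of $\sqrt{D/N}$ over any initial sequence of rounds is therefore at most

$$\frac{\sqrt{D/N_0}}{1-\sqrt{7/8}}\le16\sqrt{D/N_0}.$$

By (12) and induction, $w$ remains admissible, so Lemma 3.3 applies in every round. Summing (12) gives (14). □

**Theorem 3.1.** *For $\tau_0>0$ and $0<\epsilon\le1/e$, some $w\ge0$ retaining $O(\sqrt{mn}\ln(1/\epsilon))$ blocks satisfies (8) for all $\tau\in[\epsilon\tau_0,\tau_0]$.*

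*Proof.* If $\sqrt m>L$, take $w=\mathbf1$, since $p\le n\le L^2<\sqrt mL$. Otherwise apply Lemmas 3.2 and 3.4 with $k=\ell=\sqrt m$ and $\mathcal V=\mathbb R^p$. Here $R\le D\le2\sqrt mL$. □

### 3.2 Closeness to the Central Path

Once (8) holds, it remains to control the gradient.

**Lemma 3.5.** *Let $0<\delta\le1/2$ and $y=y(\tau)$. If (8) holds at $y$ and $\|\nabla F_w(y)-\nabla F(y)\|_y^*\le\delta/10$, then $y_w(\tau)$ exists, is unique, and satisfies (7).*

*Proof.* Let $\|v\|_y=1$ and $0\le s\le\delta$. Then $Z_j(y+sv)\preceq\frac32Z_j(y)$, so $H_w(y+sv)\succeq\frac29H(y)$ by (5). The derivative of $F_w-b^T(\cdot)/\tau$ at $y+\delta v$ along $v$ is thus at least $2\delta/9-\delta/10>0$. Hence its minimum over the ball of radius $\delta$ is attained in the interior. By (4), the kernel of $H_w$ does not depend on the point, so $F_w$ is strictly convex and this is the unique global minimum. □

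For very small $\delta$ we also use the analyticity of the path.

**Lemma 3.6.** *For $\tau_*>0$ and an integer $q\ge1$, there is a subspace $\mathcal V_*\subseteq\mathbb R^p$ of codimension at most $mq$ with the following property. If $w\ge0$, $w-\mathbf1\in\mathcal V_*$, and (8) holds at $\tau_*$, then*

$$\|\nabla F_w(y(\tau))-\nabla F(y(\tau))\|^*_{y(\tau)}\le\tfrac65\,2^{-q}\qquad\text{whenever}\quad1\le\frac{\tau_*}\tau\le1+\frac1{16\sqrt n}.$$

*Proof.* See Appendix. □

**Theorem 3.2.** *For $\tau_0>0$, $0<\epsilon\le1/e$ and $0<\delta\le1/2$, there is a strong $\delta$-reduction on $[\epsilon\tau_0,\tau_0]$ that retains*

$$O\left(\min\left\{m^{3/4}\delta^{-1/2},\ m\ln(1/\delta)\right\}\sqrt n\,\ln(1/\epsilon)\right)$$

*blocks. The implied constant is absolute.*

*Proof.* For the first bound, set

$$k=m^{3/4}\delta^{-1/2},\qquad\ell=m^{1/4}\delta^{1/2}.$$

If $k>L$, then $w=\mathbf1$ retains $p\le L^2<kL$ blocks. Otherwise define $\mathcal V$ by the equation $\sum_jz_jn_j=0$ and the equations $\sum_jz_j\nabla F_j=0$ at the first point of every segment. We may take $\rho=mR+1$ and

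$$N_0=20(R+\rho)+(160C_0\ell/\delta)^2D.$$

Since $\ell\ge\delta$, Lemma 3.4 applies. Since $mR\le4mL/\ell=4kL$ and $D\ell^2/\delta^2\le2kL$, the output retains $O(kL)$ blocks.

The error $\nabla F_w-\nabla F$ vanishes at the start of each segment $I$, and its derivative along the arc is $\sum_j(w_j-1)H_j\gamma'$. Because $G_\nu\preceq H$ throughout the epoch, the dual norm of the error anywhere on $I$ is at most $|w-\mathbf1|_I\le\delta/10$. Lemmas 3.2 and 3.5 show that $w$ is a strong $\delta$-reduction.

For the second bound we may assume $\sqrt m\le L$, as in Theorem 3.1. Take $k=\ell=\sqrt m$ and $q=\lceil\log_2(12/\delta)\rceil$. Cover $[\epsilon\tau_0,\tau_0]$ by $O(L)$ of the intervals in Lemma 3.6. Let $\mathcal V$ be the intersection of their subspaces with $\{z:\sum_jz_jn_j=0\}$, so that $\rho=O(mL\ln(1/\delta))$. Lemmas 3.2 and 3.4–3.6 give the result. □

The exponent $3/4$ balances three costs: $kL$ fast blocks, $mL/\ell$ exact equations, and $m\ell^2L/(k\delta^2)$ blocks to limit the drift. We show next that this balance is optimal for $\delta\ge m^{-1/2}$.

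## 4 Lower Bounds on the Number of Blocks

### 4.1 A Linear Program Whose Path Records Signs

Let $C_1=10^7$, and let $C_2$ be a sufficiently large absolute integer constant. Let $K\ge10$ and $0<\delta\le1/2$, and suppose that the integers $d,J,n$ satisfy

$$C_2\le J\le\frac{\min\{d,\sqrt d/\delta\}}{C_2},\qquad n\ge C_2K^2dJ.\tag{15}$$

Set

$$B=\left\lceil\frac{C_1d}J\right\rceil,\quad\kappa=\sqrt{\frac Bn},\quad T=\left\lceil\frac{K/2+\ln4}\kappa\right\rceil,\quad\eta=\frac1{\sqrt J},\quad a_j=e^{-\kappa j}.\tag{16}$$

Then

$$\kappa J\le1,\qquad J\le\frac K{2\kappa}\le T\le\frac K\kappa,\qquad n_0:=n-2BJ-T-2dT\ge\frac{2n}3.\tag{17}$$

Indeed, $\kappa^2J^2\le2C_1dJ/n$, $BJ\le2C_1d$, and $dT\le K\sqrt{ndJ}\le n/\sqrt{C_2}$.

The variables are $y=(u,h,x,f)\in\mathbb R\times\mathbb R\times\mathbb R^J\times\mathbb R^d$. Write $[j]\in\{1,\dots,J\}$ for the residue of $j$ modulo $J$. The affine functions

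$$q_j(u,h):=\frac{u/a_j-2h+a_j}{\kappa^2},\qquad j=1,\dots,T,\tag{18}$$

vanish on tangents to the parabola $u=h^2$. Given signs $\sigma\in\{\pm1\}^{d\times T}$, the problem $\mathrm{LP}(\sigma)$ minimizes $u$ subject to the following $n$ constraints:

$$\begin{array}{lll}
\text{(L1)}&h\ge0&(n_0\text{ copies}),\\
\text{(L2)}&h\pm x_\nu\ge0&(\nu\le J,\ B\text{ copies of each}),\\
\text{(L3)}&q_j+x_{[j]}/10\ge0&(j\le T),\\
\text{(L4)}&s_{ij}^\pm:=h+4q_j/J^2\pm(\eta\sigma_{ij}x_{[j]}-f_i)\ge0&(i\le d,\ j\le T).
\end{array}$$

Informally, (L1) presses the path against the parabola. As the path passes tangent $j$, constraint (L3) lifts $x_{[j]}$, while (L2) holds the other entries of $x$ near zero. Constraints (L4) then move each $f_i$ in the direction $\sigma_{ij}$.

The point $(2,1,0,0)$ is strictly feasible. By (L2) and (L3), every feasible point satisfies

$$u\ge a_j(1.9h-a_j),\qquad j=1,\dots,T.\tag{19}$$

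The sublevel sets of $u$ are therefore bounded, and Assumption 2.1 holds. We take $\tau_0=1/n$.

**Lemma 4.1.** *For $\tau\in[\epsilon\tau_0,\tau_0]$, the central path satisfies $n\tau/40\le u(\tau)\le n\tau$.*

*Proof.* For $r\ge0$, the point $\hat y=(r^2,r,0,0)$ is feasible. Let $s$ range over all $n$ slacks. Multiplying the equation in (6) by $\hat y-y(\tau)$ gives

$$\frac{n_0r}h\le\sum_s\frac{s(\hat y)}{s(y(\tau))}=n+\frac{r^2-u}\tau.$$

The choice $r=0$ gives $u\le n\tau$. Now take $r=\sqrt{n\tau}\in[\sqrt\epsilon,1]$. By (19), $u\ge-a_T^2\ge-n\tau/16$, so the display gives $h\ge r/4$. Some $a_j$ lies in $[r/8,r/4]$, and (19) then gives $u\ge0.9a_jh\ge n\tau/40$. □

**Lemma 4.2.** *Let $(u,h,x,f)$ be a central point with $u=a^2$, where $a=e^{-\kappa t}$ and $|t-j|\le1/10$ for some $j\in\{1,\dots,T\}$. Then*

1. *$h\le1.001a$, $\|x\|_1\le1.1a$, and the slack of the $j$th constraint (L3) is at most $10a/B$;*
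2. *$s_{il}^\pm\le6a$ whenever $|l-j|<J$;*
3. *$\sigma_{ij}f_i\ge3\cdot10^{-4}aJ^{-3/2}$ for every $i$.*

*Proof.* See Appendix. □

### 4.2 Recovering the Signs from a Reduction

Let $\mathcal J=\{j:2\epsilon\le a_j^2\le1/80\}$. We have $\kappa|\mathcal J|\ge K/2-2.7$ and $\kappa T\le K/2+1.5$, so $|\mathcal J|\ge T/3$.

Let $\mathcal Z=\{z\in\mathbb Z^J:\|z\|_1\le3\cdot10^5J\}$. For $z\in\mathcal Z$ define the *test point*

$$\hat y(j,z):=\left(a_j^2,\ a_j,\ 10^{-5}a_jz/J,\ 0\right).$$

At this point every $q_l$ is nonnegative, so every slack (L4) is at least $(1-3\eta)a_j>0$. Write $w_{il}^\pm$ for the weights of the constraints (L4).

**Lemma 4.3.** *Let $w$ be a $\delta$-reduction of $\mathrm{LP}(\sigma)$ on $[\epsilon\tau_0,\tau_0]$. For each $j\in\mathcal J$ there is a $z_j\in\mathcal Z$ such that*

$$\operatorname{sign}\sum_{l=1}^T\left(\frac{w_{il}^-}{s_{il}^-(\hat y(j,z_j))}-\frac{w_{il}^+}{s_{il}^+(\hat y(j,z_j))}\right)=\sigma_{ij}\tag{20}$$

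*for at least $0.9d$ values of $i$.*

*Proof.* See Appendix. □

The sums in (20) are linear in the weights. This lets us count their sign patterns without restricting the size or precision of the weights.

**Lemma 4.4.** *Under (15), there is a $\sigma$ such that every $\delta$-reduction of $\mathrm{LP}(\sigma)$ on $[\epsilon\tau_0,\tau_0]$ retains more than $10^{-3}dT=\Omega(K\sqrt{ndJ})$ constraints.*

*Proof.* Put $N=10^{-3}dT$. A *record* consists of a set of at most $N$ constraints (L4), the sign $\sigma_{il}$ occurring in each, and vectors $z_j\in\mathcal Z$ for $j\in\mathcal J$. The number of choices for the constraints and their signs is at most

$$\sum_{r\le N}2^r\binom{2dT}r\le(4000e)^N.$$

Also $|\mathcal Z|\le(2e(3\cdot10^5+1))^J\le e^{15J}$.

For a fixed record, the sums in (20) are at most $dT$ fixed linear forms in at most $N$ weights. By the face count for hyperplane arrangements [6, Chap. 1], they have at most $\sum_{r\le N}2^r\binom{dT}r\le(4000e)^N$ sign patterns, zeros included. Thus all records together produce at most

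$$(4000e)^{2N}e^{15JT}\le e^{0.05dT}$$

patterns. This list of patterns does not depend on $\sigma$.

Choose $\sigma$ uniformly at random. By Hoeffding's inequality, a given pattern agrees with $\sigma$ on at least $90\%$ of $\{1,\dots,d\}\times\mathcal J$ with probability at most $e^{-0.32d|\mathcal J|}\le e^{-0.1dT}$. So some $\sigma$ has this agreement with no pattern on the list. By Lemma 4.3, it has no $\delta$-reduction retaining at most $N$ constraints.

Finally, $dT\ge dK/(2\kappa)\ge\frac K2\sqrt{ndJ/(2C_1)}$. □

**Theorem 4.1.** *There are absolute constants $c,m_0>0$ with the following property. For $m\ge m_0$, $n\ge4m$, $0<\epsilon\le e^{-10}$ and $0<\delta\le1/2$, there are an LP with $m$ variables and $n$ constraints satisfying Assumption 2.1, and a $\tau_0>0$, such that every $\delta$-reduction on $[\epsilon\tau_0,\tau_0]$ retains at least*

$$c\,\min\left\{n,\ \min\{m^{3/4}\delta^{-1/2},\,m\}\sqrt n\,\ln(1/\epsilon)\right\}$$

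*constraints.*

*Proof.* For $d\ge C_2^4$, put $J(d)=\lfloor\min\{d,\sqrt d/\delta\}/C_2\rfloor\ge C_2$. Choose an integer $d\in[C_2^4,m/2]$ and a real $K'\in[10,K]$ that maximize $K'^2dJ(d)$ subject to

$$C_2K'^2dJ(d)\le n/2.$$

For large $m_0$ the smallest pair is allowed. The product is continuous in $K'$ and grows by a bounded factor when $d$ increases by one. Hence

$$K'^2dJ(d)=\Omega\left(\min\left\{n,\ K^2\min\{m^{3/2}/\delta,\ m^2\}\right\}\right).$$

Let $m'=d+J(d)+2\le m$. Apply Lemma 4.4 with $K'$ and with $n'=n-2(m-m')\ge n/2$ constraints. Add $m-m'$ variables, each with zero cost and bounds $-1\le y_i\le1$.

The barrier and the squared local norm split into an old part and a new part. A reduction of the enlarged problem therefore restricts to a reduction of $\mathrm{LP}(\sigma)$ on $[e^{-K'}\tau_0,\tau_0]$. It retains $\Omega(K'\sqrt{ndJ(d)})$ constraints, as required. □

Theorems 3.2 and 4.1, together with $p\le n$, prove (1).

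### 4.3 Constraints That the Schur Complement Matrix Cannot Omit

The parabola alone shows that Theorem 3.1 is tight, even if the weights may change with $\tau$.

**Lemma 4.5.** *Let $K\ge10$, $n\ge10^5K^2$, $B=1000$ and $\tau_0=1/n$, and define $\kappa,T,a_j,q_j,\mathcal J$ as above. Minimize $u$ subject to $q_j\ge0$ for $j\le T$ and to $n-T$ copies of $h\ge0$. For each $j\in\mathcal J$ there is a $\tau\in[\epsilon\tau_0,\tau_0]$ at which every $w\ge0$ satisfying (8) retains the constraint $q_j\ge0$.*

*Proof.* See Appendix. □

**Theorem 4.2.** *For $m$ larger than an absolute constant, $n\ge4m$ and $0<\epsilon\le e^{-10}$, there are an LP with $m$ variables and $n$ constraints satisfying Assumption 2.1, and a $\tau_0>0$, with the following property. Any family of weights $w(\tau)\ge0$ satisfying (8) for $\tau\in[\epsilon\tau_0,\tau_0]$ retains, in total,*

$$\Omega\left(\min\{n,\ \sqrt{mn}\,\ln(1/\epsilon)\}\right)$$

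*distinct constraints.*

*Proof.* Choose an integer $d\in[1,m/3]$ and $K'\in[10,K]$ that maximize $dK'^2$ subject to $4\cdot10^5dK'^2\le n$. As before, $dK'^2=\Omega(\min\{n,mK^2\})$.

Take the direct sum of $d$ copies of the LP in Lemma 4.5, each with parameter $K'$ and $\lfloor n/(2d)\rfloor$ constraints. Give the remaining variables zero cost and bounds $\pm1$, repeating bounds until there are $n$ constraints. Condition (8) restricts to each copy, and each copy contributes $|\mathcal J|=\Omega(K'\sqrt{n/d})$ constraints. The total is $\Omega(\sqrt{ndK'^2})$. □

## 5 Conclusions

We have determined, in the parameter range of (1), how many fixed weighted blocks are needed in the worst case to preserve an arc of the central path. For constant $\delta$ and small constant $\epsilon$, the threshold lies at $n\approx m^{3/2}$. Far above it, every LP satisfying Assumption 2.1 can discard almost all of its constraints. At the threshold, some LPs need a constant fraction of them. For the Schur complement matrix alone, the threshold is $n\approx m$.

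Several questions remain. For $\delta<m^{-1/2}$ our bounds differ by a factor of at most $O(\ln(1/\delta))$. We do not know whether a small reduction can be found more cheaply than by following the path. Finally, we have treated the feasible central path. The algorithm of [14] starts from an infeasible point and tests only the computed search directions, so Theorem 4.2 is not a lower bound for its selection rule.

## A Appendix: Proofs

We use three known results. Probabilities in the following lemma refer to a standard Gaussian vector in $\mathbb R^N$.

**Lemma A.1.**

(a) [18, Corollary 31]; see also [16, 7]. *There is an absolute $c_0>0$ such that the following holds. If $Y_1,\dots,Y_N\succeq0$ have order $D$ and sum $Y$, and $\theta>0$ satisfies $N\ge c_0D/\theta^2$, then*

$$\Big\{\chi\in[-1,1]^N:-\theta Y\preceq\sum_j\chi_jY_j\preceq\theta Y\Big\}$$

*has volume at least $2^{-5N}$.*

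(b) [19]. *Closed convex sets $\mathcal K_1,\mathcal K_2$ that are symmetric about the origin satisfy $\Pr(\mathcal K_1\cap\mathcal K_2)\ge\Pr(\mathcal K_1)\Pr(\mathcal K_2)$.*

(c) [17, Theorem 6]. *There is an absolute $C$ such that the following holds. If $\mathcal K$ is symmetric and convex with $\Pr(\mathcal K)\ge e^{-6N}$, and $\mathcal W$ is a subspace of dimension at least $0.9N$, then some $\chi\in C\mathcal K\cap\mathcal W\cap[-1,1]^N$ has at least $N/2$ entries equal to $\pm1$.*

**Proof of Lemma 3.3.** By (10), $\sum_{j\text{ slow}}P_j$ has norm at most $e^{1/5}$. By admissibility, $\sum_{j\text{ slow}}w_jP_j$ has norm at most $2$, and hence trace at most $2D$. Therefore $N':=|S|\ge N/2$.

For $\chi\in\mathbb R^S$, let $z(\chi)$ be the vector in step 3(b). By Lemma A.1(a), the set

$$\mathcal K_0=\left\{\chi\in[-1,1]^S:|z(\chi)|_0\le2\sqrt{c_0D/N'}\right\}$$

has Gaussian measure at least $(2\pi e)^{-N'/2}2^{-5N'}\ge e^{-5N'}$.

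Let $\chi$ be standard Gaussian, and evaluate $H_j$ and $\gamma'$ at a point of epoch $\nu$. For $j\in S$, (13) gives $w_j\|G_\nu^{-1/2}H_jG_\nu^{-1/2}\|\le4e^{1/5}D/N$. By Lemma 3.2,

$$\mathbb E\Big\|G_\nu^{-1/2}\sum_{j\in S}\chi_jw_jH_j\gamma'\Big\|^2=\sum_{j\in S}w_j^2\,\gamma'^TH_jG_\nu^{-1}H_j\gamma'\le\frac{4e^{1/5}D}N\,\gamma'^TH_w\gamma'\le\frac{10D}N.$$

Thus $\mathbb E|z(\chi)|_I\le\ell\sqrt{10D/N}$. By Markov's inequality, each symmetric convex set

$$\mathcal K_I=\left\{\chi:|z(\chi)|_I\le2\ell\sqrt{10D/N}\right\}$$

has measure at least $1/2$. Since $R\le N'$, Lemma A.1(b) shows that $\mathcal K=\mathcal K_0\cap\bigcap_I\mathcal K_I$ has measure at least $e^{-6N'}$.

The subspace $\{\chi:z(\chi)\in\mathcal V\}$ has dimension at least $N'-\rho\ge0.9N'$. Lemma A.1(c) now gives a $\chi\in[-1,1]^S$ satisfying (12), for an absolute $C_0$, with at least $N'/2$ entries $\pm1$. Either $\chi$ or $-\chi$ has at least $N/8$ entries equal to $-1$. □

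**Proof of Lemma 3.6.** Apply a congruence to each block and an affine change of variables so that $y(\tau_*)=0$, $Z(0)=I$ and $H(0)=I$. The $A_i$ are then orthonormal. For $v\in\mathbb C^m$ write $V=\sum_iv_iA_i$, and put $\mathcal A(Y)=(\operatorname{tr}A_iY)_i$. Then $\|V\|_F=\|v\|$ and $\|\mathcal A(Y)\|\le\|Y\|_F$.

With $\zeta=\tau_*/\tau-1$, the equation of the path is $\mathcal A((I-V)^{-1})=(1+\zeta)\mathcal A(I)$, or

$$v=\zeta\mathcal A(I)-\mathcal A\Big(\sum_{r\ge2}V^r\Big).$$

For complex $|\zeta|\le1/(8\sqrt n)$, the right side maps the ball $\|v\|\le1/5$ into itself, because $1/8+1/20<1/5$. Its Lipschitz constant is at most $\sum_{r\ge2}r5^{1-r}=9/16$. Fixed-point iteration from zero therefore converges uniformly to a holomorphic solution $v(\zeta)$. For real $\zeta$, this solution is real and is the central point.

Define $\mathcal V_*$ by requiring that the first $q$ Taylor coefficients of $\sum_jz_j\nabla F_j(v(\zeta))$ at zero vanish. These are $mq$ real linear equations in $z$.

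Let $W=\bigoplus_jw_jI$. If $U=\sum_iu_iA_i$ for a complex unit vector $u$, then $H_w(0)\preceq2I$ gives

$$\left|u^T(\nabla F_w(v)-\nabla F_w(0))\right|=\left|\operatorname{tr}\left(UWV(I-V)^{-1}\right)\right|\le\tfrac54\|W^{1/2}U\|_F\|W^{1/2}V\|_F\le\tfrac12.$$

The same bound holds for $F$. Hence $(\nabla F_w-\nabla F)(v(\zeta))$ has norm at most one on the disc and vanishes to order $q$ at zero. By the Schwarz lemma, its norm is at most $2^{-q}$ for $|\zeta|\le1/(16\sqrt n)$. For real $\zeta$, (5) gives $H(v(\zeta))\succeq(6/5)^{-2}I$, which completes the proof. □

**Proof of Lemma 4.2.** Write

$$h=a\hat h,\qquad\hat h=1-\kappa^2U/2,\qquad x=a\xi,\qquad f=a\varphi.$$

By (18), $q_l/a=g_l+U$, where $g_l=(2\cosh(\kappa(t-l))-2)/\kappa^2$. We have $g_l\ge(t-l)^2$, and $g_l\le1.1(t-l)^2$ when $\kappa|t-l|\le1$. After division by $a$, the slacks (L3) and (L4) are $c_l$ and $Q_l\pm r_{il}$, where

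$$c_l=g_l+U+\frac{\xi_{[l]}}{10},\qquad Q_l=1+\Big(\frac4{J^2}-\frac{\kappa^2}2\Big)U+\frac{4g_l}{J^2},\qquad r_{il}=\eta\sigma_{il}\xi_{[l]}-\varphi_i.$$

Put $\omega_{il}=2/(Q_l^2-r_{il}^2)>0$. A central point minimizes $F$ on its slice $u=a^2$. Differentiation in $\varphi_i$, $\xi_\nu$ and $U$ gives

$$\varphi_i\sum_l\omega_{il}=\eta\sum_l\omega_{il}\sigma_{il}\xi_{[l]},\tag{21}$$

$$\frac{2B\xi_\nu}{\hat h^2-\xi_\nu^2}=\frac1{10}\sum_{[l]=\nu}\frac1{c_l}-e_\nu,\qquad e_\nu:=\eta\sum_i\sum_{[l]=\nu}\sigma_{il}\omega_{il}r_{il},\tag{22}$$

$$\sum_l\frac1{c_l}+\Big(\frac4{J^2}-\frac{\kappa^2}2\Big)\sum_{i,l}\omega_{il}Q_l=\frac{\kappa^2}2\Big(\frac{n_0}{\hat h}+\sum_\nu\frac{2B\hat h}{\hat h^2-\xi_\nu^2}\Big).\tag{23}$$

*First, we use feasibility.* From $|\xi_\nu|<\hat h$, $c_j>0$ and $g_j\le0.011$ we get $U>-0.011-\hat h/10$. Since $\kappa\le1/J$ is small, it follows that $\hat h\le1.001$ and $U\ge-1/8$. As $|t-l|\ge0.9|l-j|$,

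$$c_l\ge\tfrac12(l-j)^2\ \ (l\ne j),\qquad\sum_{l\ne j}\frac1{c_l}<7,\qquad Q_l\ge0.99+\frac{3(l-j)^2}{J^2}.\tag{24}$$

By (21), $|\varphi_i|\le1.001\eta$. Thus $|r_{il}|\le0.01$ and

$$2/Q_l^2\le\omega_{il}\le2.01/Q_l^2.\tag{25}$$

*Second, we show that tangent $j$ is nearly active.* Comparison with an integral in (24)–(25) gives $\sum_l\omega_{il}Q_l\le4J$. The second term on the left of (23) is therefore at most $16d/J\le16B/C_1$. The right side is at least $B/3.003$, by (17). Since $B\ge C_1$, we obtain

$$1/c_j\ge B/10.\tag{26}$$

Consequently $U\le c_j+\hat h/10\le1/8$. It follows that $Q_j\le1.01$, and that $Q_l\le5.5$ for $|l-j|<J$. This proves part 2.

*Third, we estimate the coefficients in (21).* For each integer $r\ge0$, a residue class contains at most two indices with $rJ\le|l-j|<(r+1)J$. Also, since $T\ge J$, at least $J$ indices satisfy $|l-j|<J$. By (24) and (25),

$$\sum_{[l]=\nu}\omega_{il}\le4.02\Big(\frac1{0.99^2}+\sum_{r\ge1}\frac1{9r^4}\Big)\le5,\qquad\frac J{16}\le\sum_l\omega_{il}\le5J,\tag{27}$$

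and

$$\omega_{ij}\ge1.9,\qquad\sum_{[l]=[j],\ l\ne j}\omega_{il}\le4.02\sum_{r\ge1}\frac1{9r^4}\le\frac12.\tag{28}$$

*Fourth, we show that $\xi_{[j]}$ dominates $\xi$.* By (21) and (27), $|\varphi_i|\le80\eta\|\xi\|_1/J$. Hence

$$\sum_\nu|e_\nu|\le5d\eta\sum_\nu\left(\eta|\xi_\nu|+\frac{80\eta\|\xi\|_1}J\right)=\frac{405d}J\|\xi\|_1\le\frac{405B}{C_1}\|\xi\|_1.$$

Let $\bar\xi=\sum_{\nu\ne[j]}|\xi_\nu|$. Taking absolute values in (22), summing over $\nu\ne[j]$, and using (24) gives

$$B\bar\xi\le0.7+\frac{405B}{C_1}(\bar\xi+1.001).$$

So $\bar\xi\le10^{-4}$ and $\|\xi\|_1\le1.1$, which completes part 1. For $\nu=[j]$, equations (22) and (26) give $2\xi_\nu/(\hat h^2-\xi_\nu^2)\ge1/200$. Since $\hat h\ge0.999$, this forces $\xi_{[j]}\ge1/500$.

Finally, by (27) and (28),

$$\sigma_{ij}\sum_l\omega_{il}\sigma_{il}\xi_{[l]}\ge1.4\,\xi_{[j]}-5\bar\xi\ge1.5\cdot10^{-3}.$$

Part 3 follows from (21) and $\sum_l\omega_{il}\le5J$. □

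**Proof of Lemma 4.3.** We first note that $H_w\succ0$. Otherwise, by (4), all retained slacks would be constant along some direction, and $F_w-b^T(\cdot)/\tau$ could not have a unique minimizer. Thus $y_w(\tau)$ is continuous, by the implicit function theorem, and each $f_i$ occurs in a retained constraint.

By (6), (7) and Lemma 4.1,

$$|u_w(\tau)-u(\tau)|\le\delta\tau\sqrt n\le20u(\tau)/\sqrt n.\tag{29}$$

Hence $u_w(\tau_0)\ge1/80$ and $u_w(\epsilon\tau_0)\le2\epsilon$. Given $j\in\mathcal J$, choose $\tau$ with $u_w(\tau)=a_j^2$, and write $u(\tau)=a^2=e^{-2\kappa t}$. By (29), $|t-j|\le20/\sqrt B\le1/10$. So Lemma 4.2 applies to $y(\tau)$, and $0.99\le a/a_j\le1.01$.

Write $y_w(\tau)=(a_j^2,h^w,x^w,f^w)$, and let $\Delta$ denote changes from $y(\tau)$ to $y_w(\tau)$. Condition (7) says that $\sum_s(\Delta s/s)^2\le\delta^2$. The terms from (L2), whose slacks are at most $2h$, give

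$$\|\Delta x\|^2\le3a^2\delta^2/B.\tag{30}$$

Take $J$ consecutive indices $l\in\{1,\dots,T\}$ that include $j$. By part 2 of Lemma 4.2, the corresponding pairs (L4) give

$$\sum_i\sum_l\left(\eta\sigma_{il}\Delta x_{[l]}-\Delta f_i\right)^2\le18a^2\delta^2.$$

Each residue occurs once among these $l$, so

$$J\|\Delta f\|^2\le36a^2\delta^2+2d\eta^2\|\Delta x\|^2\le37a^2\delta^2.$$

By (15), at most $37\cdot10^8\delta^2J^2\le d/10$ indices have $|\Delta f_i|>10^{-4}aJ^{-3/2}$. For every other $i$, part 3 of Lemma 4.2 gives

$$\sigma_{ij}f_i^w>10^{-4}a_jJ^{-3/2}.\tag{31}$$

We now round $y_w(\tau)$ to a test point. By (30) and (15), $\|\Delta x\|_1\le a\delta J\sqrt{3/d}\le a$, so $\|x^w\|_1\le3a_j$. Rounding the entries of $10^5Jx^w/a_j$ toward zero gives a vector $z_j\in\mathcal Z$. Put $\hat y=\hat y(j,z_j)$.

At $y_w(\tau)$, the slack of the $j$th constraint (L3) lies in $(0,15a/B]$. Since $q_j=2(a_j-h^w)/\kappa^2$ there,

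$$\frac{2|a_j-h^w|}{\kappa^2}\le\frac{15a}B+0.3a_j\le\frac{a_j}2.$$

The points $y_w(\tau)$ and $\hat y$ have the same coordinate $u$. By (18), every $q_l$ therefore differs between them by at most $a_j/2$. Apart from the term $\mp f_i$, each slack $s_{il}^\pm$ differs by at most

$$\left(\frac{\kappa^2}4+\frac2{J^2}+10^{-5}J^{-3/2}\right)a_j<10^{-4}a_jJ^{-3/2}.\tag{32}$$

Suppose that $i$ satisfies (31) and $\sigma_{ij}=1$. By (32), passing from $y_w(\tau)$ to $\hat y$ strictly increases every $s_{il}^+$ and strictly decreases every $s_{il}^-$. These slacks are positive at both points. The sum in (20), evaluated at $y_w(\tau)$, is zero by stationarity in $f_i$. At least one of its weights is positive, so its value at $\hat y$ is positive. If $\sigma_{ij}=-1$, the inequalities are reversed. This proves (20). □

**Proof of Lemma 4.5.** Here $\kappa\le0.01$ and $n_0:=n-T\ge2n/3$. Inequality (19) holds, so the proof of Lemma 4.1 applies unchanged. For $j\in\mathcal J$ we can therefore choose $\tau$ with $u(\tau)=a_j^2$.

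Define $U$, $\hat h$ and $g_l$ as in the proof of Lemma 4.2, with $t=j$. Then $g_j=0$ and $U>0$. Stationarity in $U$ gives

$$\sum_l\frac1{g_l+U}=\frac{\kappa^2n_0}{2\hat h}\ge\frac B3.$$

The terms with $l\ne j$ sum to less than $4$. Hence $1/U\ge B/4$ and $\hat h\ge0.99$.

Consider the directions $v_1=(0,1)$ and $v_2=(2a_j,1)$ in the $(u,h)$ plane. The derivatives of $q_l$ along them are $-2/\kappa^2$ and $2(e^{\kappa(l-j)}-1)/\kappa^2$. Both derivatives of $h$ equal one. For every constraint except $q_j\ge0$, the derivative along $v_2$ is thus at least $\kappa/2$ times that along $v_1$, in absolute value.

If $w$ omits $q_j\ge0$, it follows that $v_2^TH_wv_2\ge(\kappa^2/4)v_1^TH_wv_1$. Then (8) implies

$$\kappa^2a_j^2\,v_2^THv_2\ge\frac{\kappa^4a_j^2}{16}\,v_1^THv_1\ge\frac1{4U^2}\ge\frac{B^2}{64}.$$

On the other hand, $(e^{\kappa(l-j)}-1)^2=\kappa^2g_le^{\kappa(l-j)}$ and $e^{\kappa(l-j)}\le2+\kappa^2g_l$. Therefore

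$$\kappa^2a_j^2\,v_2^THv_2\le\frac{\kappa^2n_0}{\hat h^2}+4\sum_{l\ne j}\left(\frac2{(l-j)^2}+\kappa^2\right)\le2B+27+4B\le7B.$$

For $B=1000$ these two bounds are incompatible. □
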